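# Logarithmically Many Cross Moments Approximate Expected Utility in the Multinomial Probit Model

Claude

*Autonomous unpublished manuscript*

## Abstract

The Cross Moment (CMM) model replaces the normal utilities of the Multinomial Probit (MNP) model by the distribution that maximizes expected agent utility for given means and covariances. With many alternatives the two models can be far apart. We determine how many moments are needed to close this gap. Consider $n$ alternatives with arbitrary means and covariances, and let $w$ be the expected maximum of the centered normal utilities. Suppose that a distribution has the same cross moments as the normal distribution up to order $k\ge16\log_2n$. We prove that its expected agent utility is within $Cw\sqrt{(\ln n)/k}$ of the MNP value, where $C$ is an absolute constant. The logarithmic order is optimal: the worst case error, relative to $w$, vanishes as $n\to\infty$ if and only if $k/\ln n\to\infty$. We also show that the semidefinite hierarchy whose first level is the CMM model reaches any fixed accuracy relative to $w$ at order $O(\ln n\,(\ln\ln n)^{3/2})$. Choice probabilities need more moments. For an alternative that is well separated from the others, $O(\ln^3n)$ moments give any fixed accuracy, while order $(\ln n)^{3/2}/\ln\ln n$ can fail.

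## 1 Introduction

Each agent in a population selects the best of $n$ alternatives, whose utilities are random and correlated. A modeler may specify the whole distribution of the utilities or only some of its moments. This paper asks how many moments must be specified before the two approaches agree, when the full distribution is normal.

*Notation: We write $[n]=\{1,\dots,n\}$ and assume $n\ge2$. Random variables carry a tilde. The standard normal distribution on $\mathbb R^d$ is $\gamma$, and $\tilde z$ has distribution $\gamma$. The polynomials of degree at most $j$ form the space $\mathcal P_j$. The symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|_p$ refer to $\gamma$, and $\|\cdot\|$ is an operator norm. The letters $C$ and $c$ denote positive absolute constants that may change from line to line.*

### 1.1 The Probit and Cross Moment Models

Let the utility of alternative $i$ be $\mu_i+\tilde\epsilon_i$. If $\tilde\epsilon$ has distribution $\theta$, the expected agent utility is
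$$Z(\theta)=\mathbb E_\theta\max_{i\in[n]}(\mu_i+\tilde\epsilon_i).$$
In the MNP model, $\theta=\mathrm{Normal}(0,\Sigma)$. We denote its value by $Z_{\rm mnp}$ and measure errors on the scale
$$w=\mathbb E_{\mathrm{Normal}(0,\Sigma)}\max_{i\in[n]}\tilde\epsilon_i .$$
For nonnegative means we have $w\le Z_{\rm mnp}$, so an error of $\varepsilon w$ is a relative error of at most $\varepsilon$.

The CMM model of Mishra, Natarajan, Tao and Teo [15] maximizes $Z(\theta)$ over all $\theta$ with mean zero and covariance $\Sigma$. For $\Sigma\succ0$, Ahipasaoglu, Li and Natarajan [1] reduced it to a concave program over probability vectors $x$:
$$Z_{\rm cmm}=\max_x\ \mu^Tx+\operatorname{trace}\Big(\big(\Sigma^{1/2}(\operatorname{Diag}(x)-xx^T)\Sigma^{1/2}\big)^{1/2}\Big).$$
They used this formula to treat many alternatives, and compared the results numerically with MNP. Two moments cannot give a uniform guarantee, however. For $\mu=0$ and $\Sigma=I$ the formula gives $(n-1)/\sqrt n$, whereas $Z_{\rm mnp}\le\sqrt{2\ln n}$.

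Imposing more moments closes the gap for each fixed $n$. The issue for large choice sets is how the required order grows with $n$.

### 1.2 Comparison Theorems and Moment Matching

Talagrand's majorizing measure theorem [20] implies that a process with subgaussian increments has expected maximum at most a constant times its normal counterpart. For $n$ variables, the chaining argument uses moments only up to order $O(\ln n)$. Van Handel [21] gave a form of this comparison that allows arbitrary means; see also Song and Talagrand [19]. These bounds are one-sided and lose a constant factor.

Small errors under moment matching have been studied in pseudorandomness and learning theory. A choice region is an intersection of $n-1$ halfspaces. For such sets, the upper bounds that we know of use a number of moments polynomial in $n$ (Diakonikolas, Kane and Nelson [8]; Gopalan et al. [9]; Klivans, Stavropoulos and Vasilyan [10]). A logarithmic lower bound appears in [7]. Polylogarithmic dependence on $n$ is known for specially constructed generators [4, 17] and for sums of independent vectors [6]. Those results use structure beyond the moments.

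Our results, and the sections that contain them, are as follows.

(a) Section 2 proves the main theorem. If $\theta$ matches the normal cross moments up to order $k\ge16\log_2n$, then $|Z(\theta)-Z_{\rm mnp}|\le Cw\sqrt{(\ln n)/k}$. No condition is imposed on $\mu$ or $\Sigma\succeq0$. For these distributions, the comparison theorem therefore holds in both directions with constant $1+o(1)$ once $k/\ln n\to\infty$. We also bound the error in the choice probabilities under a separation condition.

(b) Section 3 treats the semidefinite relaxations that extend the CMM model. Their solutions need not come from distributions. We round them to choice rules for normal utilities, and obtain any fixed accuracy relative to $w$ at order $O(\ln n\,(\ln\ln n)^{3/2})$.

(c) Section 4 shows that the logarithmic order in (a) is necessary, and that it does not suffice for choice probabilities.

## 2 A Cross Moment Model of Higher Order

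### 2.1 The Model and the Main Theorem

For $k\ge2$, let $\Theta_k(\Sigma)$ be the set of distributions whose mixed moments of total degree at most $k$ exist and equal those of $\mathrm{Normal}(0,\Sigma)$. The cross moment model of order $k$ is
$$Z_k=\sup\{Z(\theta):\theta\in\Theta_k(\Sigma)\}.$$
Thus $Z_{\rm cmm}=Z_2\ge Z_3\ge\dots\ge Z_{\rm mnp}$.

For a nonempty proper subset $S\subset[n]$, let $p^\theta(S)$ be the probability that the chosen alternative lies in $S$, with any rule for breaking ties. The separation of $S$ is
$$\delta_S=\min_{i\in S,\ j\notin S}(\Sigma_{ii}+\Sigma_{jj}-2\Sigma_{ij})^{1/2}.$$

**Theorem 1.** *Let $\mu\in\mathbb R^n$, $\Sigma\succeq0$, $k\ge16\log_2n$ and $\theta\in\Theta_k(\Sigma)$.*

*(a) The expected agent utility satisfies*
$$|Z(\theta)-Z_{\rm mnp}|\le Cw\sqrt{\frac{\ln n}{k}} .$$

*(b) If $\delta_S>0$, then*
$$|p^\theta(S)-p^{\rm mnp}(S)|\le C\,\frac{w^2}{\delta_S^2}\sqrt{\frac{\ln n}{k}} .$$

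If $\sigma$ is the largest standard deviation of a utility difference, then $w\le\sigma\sqrt{2\ln n}$. We call $S$ well separated when $\sigma/\delta_S$ is bounded by a constant. In that case (b) gives error $\varepsilon$ with $O(\varepsilon^{-2}\ln^3n)$ moments.

We use the following normalization in Sections 2 and 3. Let $d=\operatorname{rank}\Sigma$ and write $\Sigma_{ij}=t_i^Tt_j$ with $t_i\in\mathbb R^d$. Since $\tilde\epsilon$ lies in the range of $\Sigma$ almost surely, $\tilde\epsilon_i=t_i^T\tilde y$, where $\tilde y$ has the moments of $\gamma$ up to degree $k$. Let $\mathcal N_k$ be the set of all distributions on $\mathbb R^d$ with these moments.

Subtracting $\tilde\epsilon_1$ from every utility changes neither choices nor expected utility, so we take $t_1=0$. We assume $w>0$, since otherwise all $t_i$ vanish. Put
$$g_S(y)=\max_{i\in S}(\mu_i+t_i^Ty).$$

The proof joins two distributions in $\mathcal N_k$ by a signed coupling. We show that linear functions change little across this coupling, and extend the estimate to $g_S$ by chaining. Since the coupling is signed, every estimate is made in operator norm. The first step is modeled on off-diagonal bounds for functions of the Laplacian [5]. Combining an $L^2$ estimate with a union bound is an idea from Bazzi [2] and Razborov [18].

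### 2.2 A Signed Coupling

Let $K=\lfloor k/4\rfloor$. Let $l_*$ be the least integer $l\ge1$ with $2^{2^l}\ge n$, and set $P=2^{l_*+1}$. Then $P\le4\log_2n$, so $P\le K$. Define
$$m(s)=\cos^{2P}\!\Big(\frac{\pi s}{2K}\Big)\quad(0\le s\le K),\qquad m(s)=0\quad(s>K).$$
With $h_\alpha$ the orthonormal Hermite polynomials on $\mathbb R^d$, let
$$M(x,y)=\sum_\alpha m(|\alpha|)\,h_\alpha(x)h_\alpha(y).$$
For $\nu,\nu'\in\mathcal N_k$, this kernel defines an operator $M:L^2(\nu')\to L^2(\nu)$.

The polynomials $h_\alpha$ with $|\alpha|\le2K$ are orthonormal under every member of $\mathcal N_k$. Hence a polynomial kernel of degree at most $2K$ in each variable has the same operator norm for all pairs $\nu,\nu'$. In particular $\|M\|\le1$. Since $m(0)=1$, the signed measure $M(x,y)\,d\nu(x)\,d\nu'(y)$ has marginals $\nu$ and $\nu'$.

**Definition 1.** *The leakage of a Borel function $g$ at distance $r>0$ is*
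$$\Lambda_g(r)=\sup_{\nu,\nu'\in\mathcal N_k}\ \sup_{b\in\mathbb R}\ \big\|\mathbf 1_{\{g\ge b+r\}}\,M\,\mathbf 1_{\{g\le b\}}\big\| .$$

Leakage is nonincreasing in $r$, is at most one, and vanishes for constant functions. Taking adjoints gives $\Lambda_{-g}=\Lambda_g$.

**Lemma 1.** *For $\ell(y)=v^Ty$ and every integer $1\le p\le P$,*
$$\Lambda_\ell(r)\le\Big(\frac{8|v|\sqrt{pP/K}}{r}\Big)^p .$$

Proof: The kernel $M_p(x,y)=(\ell(x)-\ell(y))^pM(x,y)$ has degree at most $2K$ in each variable. Its norm can therefore be computed with $\nu=\nu'=\gamma$. By Lemma 6 in the Appendix, it is at most $(8|v|\sqrt{pP/K})^p$.

When $\ell(x)\ge b+r$ and $\ell(y)\le b$,
$$(\ell(x)-\ell(y))^{-p}=\int_0^\infty\frac{s^{p-1}e^{-sr}}{(p-1)!}\;e^{-s(\ell(x)-b-r)}\,e^{-s(b-\ell(y))}\,ds .$$
The last two factors act as multiplication operators of norm at most one. The first factor integrates to $r^{-p}$. So the restricted operator has norm at most $r^{-p}\|M_p\|$. ■

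Leakage behaves well under maxima and sums.

**Lemma 2.**

*(a) If $g=\max_ag_a$ for a finite family, then $\Lambda_g(r)\le\sum_a\Lambda_{g_a}(r)$.*

*(b) Suppose that $\Lambda_g(r)\le(R/r)^p$ for all $r>0$, where $p\ge2$. Then, for every Borel function $h$ and all $r,s>0$,*
$$\Lambda_{g+h}(s+2r)\le3\Lambda_h(s)+4(R/r)^p .$$

Proof: (a) Split $\{g\ge b+r\}$ into disjoint pieces, with piece $a$ contained in $\{g_a\ge b+r\}$. The set $\{g\le b\}$ is contained in every $\{g_a\le b\}$. The triangle inequality gives the claim.

(b) Let $E_j=\{jr\le g<(j+1)r\}$ for $j\in\mathbb Z$. Write
$$M=\sum_{a\in\mathbb Z}M^{(a)},\qquad M^{(a)}=\sum_{j\in\mathbb Z}\mathbf 1_{E_{j+a}}M\mathbf 1_{E_j}.$$
These series converge because the kernel is square integrable. The blocks of $M^{(a)}$ have orthogonal domains and orthogonal ranges, so its norm is the supremum of their norms. For $|a|\ge2$ this is at most $\Lambda_g((|a|-1)r)$. Hence
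$$\sum_{|a|\ge2}\|M^{(a)}\|\le2(R/r)^p\sum_{j\ge1}j^{-p}\le4(R/r)^p .$$

Now let $|a|\le1$, and restrict $M^{(a)}$ to inputs with $g+h\le b$ and outputs with $g+h\ge b+s+2r$. In block $j$, inputs satisfy $h\le b-jr$ and outputs satisfy $h\ge b-jr+s$. Each of the three restricted operators therefore has norm at most $\Lambda_h(s)$. ■

In (b), the distance $s$ is not multiplied by any constant. This allows us to apply the rule repeatedly along a chain.

### 2.3 Chaining

We use the majorizing measure theorem [20, Chapter 2] in the following form. There are successively finer partitions $\mathcal A_0,\mathcal A_1,\dots$ of $[n]$, with $|\mathcal A_0|=1$ and $|\mathcal A_l|\le2^{2^l}$, such that
$$\max_{i\in[n]}\sum_{l\ge0}2^{l/2}\operatorname{diam}A_l(i)\le Cw. \tag{1}$$
Here $A_l(i)$ is the cell of $\mathcal A_l$ containing $i$, and diameters refer to the distances $|t_i-t_j|$. We may take $\mathcal A_{l_*}$ to consist of singletons.

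**Lemma 3.** *There is a positive $R\le Cw\sqrt{(\ln n)/k}$ such that $\Lambda_{g_S}(r)\le(R/r)^4$ for every nonempty $S\subseteq[n]$ and every $r>0$.*

Proof: For each cell $A$, choose $t_A$ among the points $t_i$ with $i\in A$. At level zero choose $t_1=0$. From now on consider only cells that meet $S$, and define
$$f_A(y)=\max_{i\in A\cap S}\big(\mu_i+(t_i-t_A)^Ty\big).$$
At level zero this is $g_S$, and at level $l_*$ it is constant. For $A\in\mathcal A_l$ with $l<l_*$,
$$f_A(y)=\max_B\big((t_B-t_A)^Ty+f_B(y)\big), \tag{2}$$
where $B$ runs over the cells of $\mathcal A_{l+1}$ inside $A$.

Fix $\lambda\ge1$. Put $d_l(i)=\operatorname{diam}A_l(i)+2^{-l}w$, and for $A\in\mathcal A_l$ put
$$s_A=128\,\lambda\sqrt{P/K}\ \max_{i\in A}\sum_{j=l}^{l_*}2^{j/2}d_j(i)>0.$$
Consider one term of (2). Let $p=2^{l+2}\le P$, and let $d_l$ be the common value of $d_l(i)$ on $A$. By Lemma 1, the linear part has leakage at most $(R_l/r)^p$, where
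$$R_l=16\cdot2^{l/2}d_l\sqrt{P/K}.$$
The choice $r=4\lambda R_l$ satisfies $s_B+2r\le s_A$. Both parts of Lemma 2 then give
$$\Lambda_{f_A}(s_A)\le\sum_B\Big(3\Lambda_{f_B}(s_B)+4(4\lambda)^{-2^{l+2}}\Big).$$
Iterating from level zero to level $l_*$, we obtain
$$\Lambda_{g_S}(s_{[n]})\le4\sum_{l\ge0}3^l\,2^{2^{l+1}}(4\lambda)^{-2^{l+2}}\le4\lambda^{-4}\sum_{l\ge0}3^l\,64^{-2^l}\le\lambda^{-4}.$$
Here $s_{[n]}$ is the value at level zero. By (1), it equals $\lambda R$ with $R\le Cw\sqrt{P/K}$. This proves the claim for $r\ge R$. For $r<R$ it follows from $\Lambda_{g_S}\le1$. ■

### 2.4 Expected Utility and Choice Probabilities

For choice probabilities we need to know that near ties are rare in the MNP model. The next lemma uses the standard integration by parts behind the Sudakov–Fernique inequality [3]. Let $e_S$ be the indicator vector of $S$.

**Lemma 4.** *Suppose that $\delta_S>0$, and let $\phi(s)$ be the MNP value with means $\mu+se_S$. Then $\phi'$ exists and is Lipschitz with constant $w/\delta_S^2$, and $\phi'(0)=p^{\rm mnp}(S)$. Under $\gamma$, the function $g_S-g_{S^c}$ has a density bounded by $w/\delta_S^2$.*

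Proof: Replace $\max_iu_i$ by $\beta^{-1}\ln\sum_ie^{\beta u_i}$, and call the resulting expectation $\phi_\beta(s)$. Let $\pi_i$ be the corresponding logit weights. Gaussian integration by parts gives
$$\beta\,\mathbb E\sum_{i<j}\pi_i\pi_j|t_i-t_j|^2=\mathbb E\sum_i\pi_i\,t_i^T\tilde z\le w.$$
Therefore
$$0\le\phi_\beta''(s)=\beta\,\mathbb E\sum_{i\in S,\,j\notin S}\pi_i\pi_j\le w/\delta_S^2 .$$
Since $\phi_\beta\to\phi$ uniformly as $\beta\to\infty$, the Lipschitz bound passes to $\phi'$. The remaining claims follow from $\phi'(s)=\gamma(g_S-g_{S^c}\ge-s)$. ■

Proof of Theorem 1: Let $\nu\in\mathcal N_k$ correspond to $\theta$. Consider any function $g$ of at most linear growth with $\Lambda_g(r)\le(R/r)^4$ for all $r$. Put
$$E_j=\{jR\le g<(j+1)R\},\qquad\kappa_{ij}=\int_{E_i}\int_{E_j}M(x,y)\,d\gamma(y)\,d\nu(x).$$
The array $\kappa$ has row sums $\nu(E_i)$ and column sums $\gamma(E_j)$. Moreover,
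$$|\kappa_{ij}|\le\omega_{i-j}\sqrt{\nu(E_i)\gamma(E_j)}, \tag{3}$$
where $\omega_a=1$ for $|a|\le1$ and $\omega_a=(|a|-1)^{-4}$ otherwise. Note that $\sum_a(1+|a|)\omega_a<\infty$.

(a) Take $g=g_{[n]}$, with $R$ from Lemma 3. Both $g$ and the kernel are square integrable, so the sums below converge absolutely. By (3) and the Cauchy–Schwarz inequality along each diagonal,
$$\big|\mathbb E_\nu\lfloor g/R\rfloor-\mathbb E_\gamma\lfloor g/R\rfloor\big|=\Big|\sum_{i,j}(i-j)\kappa_{ij}\Big|\le\sum_a|a|\,\omega_a .$$
Hence $|\mathbb E_\nu g-\mathbb E_\gamma g|\le CR$.

(b) Take $g=g_S-g_{S^c}$. Lemmas 2(b) and 3 give $\Lambda_g(3r)\le7(R/r)^4$. The preceding setup therefore applies after $R$ is replaced by $5R$.

Let $\rho=w/\delta_S^2$. Lemma 4 gives $\gamma(E_j)\le\rho R$. Summing (3) over $j$ gives $\nu(E_i)\le C\sqrt{\nu(E_i)\rho R}$, so $\nu(E_i)\le C\rho R$ as well. Consequently
$$|\nu(g\ge0)-\gamma(g\ge0)|\le\sum_{i\ge0>j}|\kappa_{ij}|+\sum_{j\ge0>i}|\kappa_{ij}|\le C\rho R\sum_a|a|\,\omega_a .$$
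Under any tie-breaking rule $p^\theta(S)\le\nu(g\ge0)$, while $p^{\rm mnp}(S)=\gamma(g\ge0)$. This bounds $p^\theta(S)-p^{\rm mnp}(S)$ from above. Applying the bound to $S^c$ completes the proof. ■

**Remark 1.** A weighted spherical $k$-design is a distribution on the unit sphere with the moments of the uniform distribution up to degree $k$. Multiplying it by an independent radius $|\tilde z|$ gives a member of $\mathcal N_k$. By Theorem 1(a), every such design with $k\ge16\log_2n$ computes the mean width of every polytope with $n$ vertices to relative error $C\sqrt{(\ln n)/k}$, in every dimension.

## 3 A Semidefinite Hierarchy and Its Convergence

### 3.1 The Hierarchy

For even $k$, consider the following problem in linear functionals $L_1,\dots,L_n$ on $\mathcal P_k$:
$$\begin{aligned}Z_k^{\rm sdp}=\max\quad&\sum_{i\in[n]}L_i(\mu_i+t_i^Ty)\\ \text{s.t.}\quad&\sum_{i\in[n]}L_i(q)=\mathbb E_\gamma q&&\forall q\in\mathcal P_k,\\ &L_i(q^2)\ge0&&\forall q\in\mathcal P_{k/2},\ i\in[n].\end{aligned} \tag{4}$$
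This is a semidefinite program of the standard moment type [11], and its feasible set is compact. For $k=2$ it is the CMM program of [15] in standardized coordinates. The numbers $x_i=L_i(1)$ serve as choice probabilities.

Restricting a distribution in $\mathcal N_k$ to its $n$ choice events gives a feasible solution, so $Z_k\le Z_k^{\rm sdp}$. Other feasible solutions need not come from measures, and Theorem 1 does not apply to them.

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let $k\ge4$ be even and suppose that*
$$\varepsilon:=\Big(\frac{\ln(nk)}{k}\Big)^{2/3}\ln k\le c_0 .$$
*Then, for all $\mu$ and all $\Sigma\succeq0$,*
$$Z_{\rm mnp}\le Z_k\le Z_k^{\rm sdp}\le Z_{\rm mnp}+C\varepsilon w .$$
*If $\delta_S>0$, every optimal solution of (4) satisfies*
$$\Big|\sum_{i\in S}x_i-p^{\rm mnp}(S)\Big|\le C\frac{w}{\delta_S}\sqrt\varepsilon .$$

### 3.2 Rounding to a Choice Rule

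Let $U_s$ be the Ornstein–Uhlenbeck semigroup,
$$U_sf(y)=\mathbb Ef\big(e^{-s}y+\sqrt{1-e^{-2s}}\,\tilde z\big).$$
It is self-adjoint and multiplies $h_\alpha$ by $e^{-s|\alpha|}$.

Fix a feasible solution of (4), and again let $K=\lfloor k/4\rfloor$. Let $D_i\in\mathcal P_{2K}$ satisfy $\langle D_i,q\rangle=L_i(q)$ for all $q\in\mathcal P_{2K}$. For these $q$ we have $L_i(q)^2\le x_iL_i(q^2)\le x_i\|q\|_2^2$. Hence
$$\sum_iD_i=1,\qquad\mathbb E_\gamma D_i=x_i,\qquad\|D_i\|_2\le\sqrt{x_i}. \tag{5}$$

If the $D_i$ were nonnegative, they would form a randomized choice rule for normal utilities. The next lemma shows that a little noise makes them almost nonnegative. Put
$$H(s)=\sum_i\|U_sD_i\|_1 .$$
By (5), $H(s)\ge1$ and $H(0)\le\sqrt n$.

**Lemma 5.** *Let $0<\tau\le1$ and $\eta=\exp(-K\tau^{3/2}/8)$. For all $s\ge0$,*
$$H(s+\tau)\le\sqrt{H(s)}+3n\eta .$$

Proof: For $q\in\mathcal P_K$, the polynomial $U_s(q^2)$ is an average of squares of elements of $\mathcal P_K$. Thus $\langle U_sD_i,q^2\rangle\ge0$, and the Cauchy–Schwarz inequality gives
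$$\langle U_sD_i,q\rangle^2\le x_i\langle U_sD_i,q^2\rangle. \tag{6}$$

Let $\psi_i=U_\tau(\operatorname{sign}U_{s+\tau}D_i)$, so that $|\psi_i|\le1$. Lemma 7 in the Appendix provides $q_i\in\mathcal P_K$ with $\|q_i-\psi_i\|_4\le\eta$. In particular $\|q_i^2-\psi_i^2\|_2\le3\eta$. Using (5) and (6),
$$\|U_{s+\tau}D_i\|_1=\langle U_sD_i,\psi_i\rangle\le\eta+\sqrt{x_i\langle U_sD_i,q_i^2\rangle}\le\eta+\sqrt{x_i\big(\|U_sD_i\|_1+3\eta\big)} .$$
Summing over $i$ gives $H(s+\tau)\le n\eta+\sqrt{H(s)+3n\eta}$. The claim follows because $H(s)\ge1$. ■

Proof of Theorem 2: Set
$$\tau=\big(24\ln(nk)/K\big)^{2/3},\qquad J=\lceil3\log_2k\rceil,\qquad s=J\tau .$$
Then $\eta=(nk)^{-3}$ and $s\le C\varepsilon$. For $c_0$ small enough, $s\le1$ and $\ln(nk)\le k$. By Lemma 5, each step of length $\tau$ replaces $\ln H$ by at most $\frac12\ln H+3n\eta$. Hence $\ln H(s)\le2^{-J}\ln n+6n\eta$, and
$$H(s)-1\le C/k^2 .$$

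*Step 1: Constructing the rule.* Let $F_i=U_sD_i$ and $\varphi_i=(F_i)_+/\sum_j(F_j)_+$. Since $\sum_iF_i=1$, we have $\sum_i\|\varphi_i-F_i\|_1=H(s)-1$.

Next we restore the shares. Whenever $\mathbb E_\gamma\varphi_i>x_i$, scale $\varphi_i$ down to have mean $x_i$. At each point, divide the released mass among the other alternatives in proportion to their deficits. The total $L^1$ change is $\sum_i|\mathbb E_\gamma\varphi_i-x_i|\le H(s)-1$.

The resulting functions, still called $\varphi_i$, are nonnegative, sum to one and have means $x_i$. The function $W=\sum_i|\varphi_i-F_i|$ satisfies
$$\|W\|_1\le C/k^2,\qquad\|W\|_2\le1+\sqrt n .$$

*Step 2: Comparing objective values.* Let $\bar t=\max_i|t_i|$ and $Y(y)=\max_i|t_i^Ty|$. Since $t_1=0$, we have $\bar t\le\sqrt{2\pi}\,w$. For $b=4\bar t\sqrt{\ln(nk)}$, the normal tail bound gives $\|Y\mathbf 1_{\{Y>b\}}\|_2^2\le C\bar t^{\,2}n(nk)^{-4}$. Therefore
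$$\langle W,Y\rangle\le b\|W\|_1+\|W\|_2\,\|Y\mathbf 1_{\{Y>b\}}\|_2\le Cw/k .$$

Put $V=\sum_iL_i(t_i^Ty)$ and $V'=\sum_i\langle\varphi_i,t_i^Ty\rangle$. Since $U_s$ multiplies linear functions by $e^{-s}$, we get $e^{-s}V\le V'+Cw/k$. Since $\varphi$ is a choice rule with shares $x$, we have $V'\le w$ and $\mu^Tx+V'\le Z_{\rm mnp}$. It follows that
$$\mu^Tx+V\le Z_{\rm mnp}+(e^s-1)w+Cw/k\le Z_{\rm mnp}+C\varepsilon w .$$

*Step 3: Choice probabilities.* An optimal solution for $\mu$ remains feasible for the means $\mu+ae_S$, and $w$ does not depend on the means. Write $x(S)=\sum_{i\in S}x_i$. Step 2 and Lemma 4 give, for every real $a$,
$$Z_{\rm mnp}+a\,x(S)\le\phi(a)+C\varepsilon w\le Z_{\rm mnp}+a\,p^{\rm mnp}(S)+\frac{a^2w}{2\delta_S^2}+C\varepsilon w .$$
Taking $a=\pm\delta_S\sqrt\varepsilon$ completes the proof. ■

**Remark 2.** At fixed accuracy, Theorem 2 uses a program of quasipolynomial size. It is a guarantee for the moment approach and does not give a faster way to compute $w$. For that task Meka [13] has a deterministic polynomial time approximation scheme.

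## 4 Lower Bounds on the Number of Moments

**Theorem 3.**

*(a) Let $A\ge1$, let $n$ be sufficiently large in terms of $A$, and let $2\le k\le A\ln n$. There is an instance with $n$ alternatives, $\mu=0$ and $w>0$ for which*
$$Z_k-Z_{\rm mnp}\ge\frac{c\,w}{(A\ln(2A))^2}.$$

*(b) For every $k\ge2$ there is an instance with $\ln n\le C(k\ln k)^{2/3}$, in which $\tilde\epsilon_j-\tilde\epsilon_1$ has variance one for all $j\ne1$, and a distribution $\theta\in\Theta_k(\Sigma)$ such that*
$$p^{\rm mnp}(\{1\})\ge0.98,\qquad p^\theta(\{1\})\le1/e .$$

Proof: Both parts use one construction. Fix an integer $D\ge1$ and let $d=D+1$. The restrictions of $\mathcal P_k$ to the unit sphere in $\mathbb R^d$ form a space of dimension at most
$$2\binom{D+k}{D}\le n_0:=2\big(e(1+k/D)\big)^D .$$
By Carathéodory's theorem, there is a weighted spherical $k$-design with at most $n_0$ atoms. Use these atoms as the vectors $t_i$.

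Let $\tilde y$ be a point drawn from the design, multiplied by an independent radius $|\tilde z|$. Its distribution belongs to $\mathcal N_k$, and
$$\max_it_i^T\tilde y=|\tilde z| .$$
For the normal vector we have instead $\max_it_i^T\tilde z=|\tilde z|\,\tilde\xi$, where $\tilde\xi\le1$ is independent of $|\tilde z|$.

A spherical cap $\{v:t^Tv\ge\sqrt{1-a}\}$ has uniform measure at most $a^{D/2}/2$. With $a=(200e(1+k/D))^{-2}$, a union bound gives
$$\mathbb P\big(\tilde\xi\ge\sqrt{1-a}\big)\le1/200. \tag{7}$$

(a) By (7), $\mathbb E\tilde\xi\le1-a/3$. Hence $Z_k\ge\mathbb E|\tilde z|\ge(1+a/3)w$, while $Z_{\rm mnp}=w$. Take $D=\lfloor\ln n/(C_1\ln(2A))\rfloor$ with $C_1$ a large absolute constant. For large $n$ we have $D\ge1$, $n_0\le n$ and $a\ge c/(A\ln(2A))^2$. Duplicate alternatives to obtain exactly $n$.

(b) Let $u=d+12/a$ and $\zeta=\mathbb P(|\tilde z|^2>u)$. Since $d\ge2$, we have $\zeta\ge e^{-u/2}$. Rescaling the chi-square density gives
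$$\mathbb P\big(|\tilde z|^2>(1+a)u\big)\le(1+a)^{d/2}e^{-au/2}\zeta\le e^{-6}\zeta .$$
Together with (7), this shows that $\max_it_i^T\tilde z$ exceeds $\sqrt u$ with probability at most $\zeta/100$. For $\tilde y$ the probability is exactly $\zeta$.

Take $B=\lceil1/\zeta\rceil$ independent copies of the construction, with zero means. Add an alternative with constant utility $\sqrt u$, and label it 1. Independent copies of $\tilde y$ jointly match the normal moments up to degree $k$. Alternative 1 is chosen with probability at least $1-B\zeta/100\ge0.98$ in the MNP model. Under the matching distribution it is chosen with probability $(1-\zeta)^B\le1/e$.

Finally, $n\le1+Bn_0$, so $\ln n\le C\big(D\ln k+(k/D)^2\big)$. The choice $D=\lceil(k^2/\ln k)^{1/3}\rceil$ gives the stated bound. ■

Theorems 1(a) and 3(a) identify the threshold for expected utility.

**Corollary 1.** *Let $k_n\ge2$ be integers. As $n\to\infty$,*
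$$\sup_{\mu,\ \Sigma:\ w>0}\frac{Z_{k_n}-Z_{\rm mnp}}{w}\longrightarrow0\qquad\text{if and only if}\qquad\frac{k_n}{\ln n}\longrightarrow\infty .$$

## 5 Conclusion

For every fixed small accuracy relative to $w$, cross moments of order $\Theta(\ln n)$ are necessary and sufficient to recover the expected agent utility of the MNP model, uniformly over means and covariances. The semidefinite hierarchy that begins with the CMM model needs at most an additional factor of order $(\ln\ln n)^{3/2}$.

Three questions remain open. The first is whether this additional factor can be removed. The second is the optimal dependence on the accuracy, where our upper and lower bounds differ. The third is the exact order needed for the choice probability of a well separated alternative, which lies between $(\ln n)^{3/2}/\ln\ln n$ and $\ln^3n$.

## Appendix

### Lemmas for Sections 2 and 3

**Lemma 6.** *Let $\ell(y)=v^Ty$ and $1\le p\le P\le K$. The kernel $M_p(x,y)=(\ell(x)-\ell(y))^pM(x,y)$ has operator norm at most $(8|v|\sqrt{pP/K})^p$ on $L^2(\gamma)$.*

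Proof: Assume $|v|=1$. Let $N$ be the operator with $Nh_\alpha=|\alpha|h_\alpha$. Then $M=m(N)$, and $M_p$ is the $p$-fold commutator of multiplication by $\ell$ with $m(N)$.

Put $a=\partial_v$ and $a^*=\ell-\partial_v$. On the Hermite space of degree $j$, the operator $a$ lowers the degree by one and has norm at most $\sqrt j$. The operator $a^*$ raises it by one and has norm at most $\sqrt{j+1}$.

For real $\rho$, the following identity holds on polynomials as a formal power series in $\lambda$:
$$e^{\lambda\ell}\rho^Ne^{-\lambda\ell}=e^{\lambda^2(1-\rho)}\,e^{\lambda(1-\rho)a^*}\rho^N\,e^{-\lambda(1-\rho)a}. \tag{8}$$
To verify it, apply both sides to the Hermite generating function $G_u(y)=\exp(u^Ty-|u|^2/2)$. We have $\rho^NG_u=G_{\rho u}$, $aG_u=(u^Tv)G_u$ and $e^{\lambda a^*}G_u=G_{u+\lambda v}$. Both sides of (8) therefore give
$$\exp\big((1-\rho)(\lambda^2-\lambda u^Tv)\big)\,G_{\rho u+\lambda(1-\rho)v}.$$

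Let $\Delta m(j)=m(j)-m(j+1)$. On the sequence $\rho^j$, this difference acts as multiplication by $1-\rho$. Every finite initial segment of a sequence is a linear combination of geometric sequences. Comparing coefficients of $\lambda^p$ in (8) and using linearity, we obtain
$$M_p=\sum_{i+j+2l=p}\frac{(-1)^j\,p!}{i!\,j!\,l!}\,(a^*)^i\,(\Delta^{i+j+l}m)(N)\,a^j. \tag{9}$$

It remains to bound the differences of $m$. We have $\cos^{2P}s=\mathbb E\cos(s\tilde S)$, where $\tilde S$ is a sum of $2P$ independent random signs. Khintchine's inequality gives $\mathbb E|\tilde S|^r\le(2Pr)^{r/2}$ for $r\ge1$. The function $m$ has $2P-1$ continuous derivatives on $[0,\infty)$. Hence
$$|\Delta^rm|\le b^r\quad(0\le r\le p),\qquad b=\frac{\pi\sqrt{2Pp}}{2K}.$$

These differences vanish beyond $K$. The operator product in (9) thus has norm at most $(2K)^{(i+j)/2}b^{i+j+l}$. Using $(2l)!/l!\le p^l$,
$$\|M_p\|\le\sum_{l\le p/2}\binom p{2l}\big(2b\sqrt{2K}\big)^{p-2l}(pb)^l\le\big(2b\sqrt{2K}+\sqrt{pb}\big)^p .$$
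Here $2b\sqrt{2K}=2\pi\sqrt{pP/K}$, and $\sqrt{pb}\le1.5\sqrt{pP/K}$ because $p\le P$. ■

The last lemma is a dual, Gaussian form of the heat smoothing argument of Mendel and Naor [14]. It uses two published facts. First, $U_\zeta$ extends to an analytic family of contractions on complex $L^4(\gamma)$ in the sector $|\arg\zeta|<\pi/3$ (Liskevich and Perelmuter [12]). Second, $\|U_1f\|_4\le\|f\|_2$ (Nelson [16]).

**Lemma 7.** *If $|f|\le1$ and $0<\tau\le1$, there is $q\in\mathcal P_K$ with*
$$\|U_\tau f-q\|_4\le\exp(-K\tau^{3/2}/8).$$

Proof: By duality, it suffices to bound $|\langle U_\tau f,g\rangle|$ for every $g$ that annihilates $\mathcal P_K$ and has $\|g\|_{4/3}\le1$. The function $F(\zeta)=\langle U_\zeta f,g\rangle$ is analytic in the sector, and $|F|\le1$ there.

Let $f^{>K}$ be the part of $f$ of Hermite degree greater than $K$. When $\operatorname{Re}\zeta\ge2$,
$$|F(\zeta)|\le\|U_\zeta f^{>K}\|_4\le\|U_{\zeta-1}f^{>K}\|_2\le e^{-K}.$$
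On the domain $\{|\zeta|<4,\ |\arg\zeta|<\pi/3\}$, consider the subharmonic function
$$\ln|F(\zeta)|+K\operatorname{Re}\big((\zeta/4)^{3/2}\big).$$
On the two straight sides the second term vanishes. On the circular arc the first term is at most $-K$ and the second is at most $K$. All upper boundary limits are therefore nonpositive. The maximum principle at $\zeta=\tau$ gives the result. ■
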